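# A SHORT CONVERGENCE PROOF FOR LAYER-VARYING DEEP RESERVOIR IMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DL-DRCN algorithm fills the gaps in a multivariate time series by passing it through a cascade of echo state network (ESN) layers. Its convergence theorem asserts that the imputations have a limit close to the groundtruth. We show that a single inner product, of the readout's normal equation with the readout itself, replaces both lemmas behind the original proof and gives an optimal error radius. The theorem is false as literally stated: the limit can fail to exist even when every layer is a minimal realization of the data. Under hypotheses already implicit in the original proof, we prove the error bound for arbitrarily varying layers, and we prove convergence in every case in which it holds. The imputations converge if and only if the fixed points of the individual layers do.

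## 1 INTRODUCTION

A natural way to impute missing data is to guess their values, fit a model to the completed data, and replace the guesses by the fitted values. The paper *Layer-Varying Deep Reservoir Computing Architecture* (Anonymous), called the source paper below, repeats this step with a new ESN each time. Its main result, Theorem 4.2, concerns layers whose reservoir dimensions are at least $N_\varepsilon^{\bar Y}$, the least dimension at which some ESN reproduces the groundtruth $\bar Y$ to accuracy $\varepsilon$. It asserts that the imputations converge, and that the limit is within some $\delta$ of $\bar Y$, where $\delta$ depends on $\varepsilon$.

The original proof treats regression and masking separately. It uses a singular value decomposition for the first and a norm-ratio lemma for the second, then expands the error row by row and sums a geometric series. The outcome is a bound on the upper limit of the error. The existence of a limit is not established for $\varepsilon>0$, and we will see that it cannot be.

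**Our contributions.** (1) We handle regression and masking together in one line, equation (5), with no matrix factorization, mask lemma or row decomposition. (2) We deduce the error bound and an exact criterion for convergence from a single recursion. (3) We show that our error radius is attained. (4) We give a one-neuron counterexample to the literal statement, so the departure from that statement is unavoidable.

## 2 RELATED WORKS

The only earlier proof we know for DL-DRCN is that of the source paper, and we keep its plan of contracting the error layer by layer. With a single least squares model, the iteration is that of Healy & Westmacott (1956). The description of its fixed point as the fit to the observed data goes back to Yates (1933). The closest earlier analysis is that of Wahba & Luo (1995), who justify iterative imputation for a fixed penalized smoother through the block of its influence matrix indexed by the missing data. Our constant $\theta$ is a variational form of the norm of that block. Testing an equation against its own solution is the standard energy method.

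The facts we need about sequences of contractions are also known, and we reprove them. Levin et al. (2016) give an invariant ball (Lemma 3.7), convergence for a convergent sequence of maps (Proposition 3.10), and two alternating contractions whose trajectories do not converge (Remark 3.13). Our counterexample realizes this last mechanism with ESNs. See Gill (2017) for compositions of contractions with convergent fixed points, and Bernstein & Dall'Anese (2018) for moving fixed points.

## 3 BACKGROUND: RESERVOIR-BASED TIME SERIES IMPUTATION

### 3.1 COMPLETIONS OF A TIME SERIES

**Notations.** No target value is missing before the washout time $\omega$. As in the original proof, we therefore restrict all time series to the $n=T-\omega+1$ snapshots $\omega,\dots,T$. Let $\bar Y\in\mathbb R^{q\times n}$ be the groundtruth and $M$ its mask, equal to $1$ at observed entries and $0$ at missing ones. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. The map $P(X)=X\odot(\mathbf 1-M)$ is the orthogonal projection onto the missing entries. A **completion** is a matrix that agrees with $\bar Y$ at every observed entry.

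### 3.2 ECHO STATE NETWORK LAYERS

Layer $k$ has dimension $N_k<T-\omega$ and leakage rate $\alpha_k\in[0,1]$. Driven by the input $u_t$, its state evolves by
$$r_t=(1-\alpha_k)r_{t-1}+\alpha_k\sigma_k(A_kr_{t-1}+B_ku_t).$$
Let $R_k$ be the matrix $[r_\omega,\dots,r_T]$ with a row of ones appended. Given a target $X$ and a regularization parameter $\beta>0$, the readout $C$ minimizes $\|CR_k-X\|^2+\beta\|C\|^2$. Equivalently, it solves the normal equation
$$C(R_kR_k^\top+\beta I)=XR_k^\top. \tag{1}$$
The output of the layer is $CR_k=XH_k$, where $H_k=R_k^\top(R_kR_k^\top+\beta I)^{-1}R_k$.

**Bounded states.** Throughout, we assume $s=\sup_k\|R_k\|_2<\infty$. The original proof makes the same assumption when it treats $\max_{j<k}\|H_j\|_2$ as a constant below $1$ while $k\to\infty$. It is automatic for the source paper's tanh layers with initial coordinates in a fixed interval $[-c,c]$, $c\ge1$. Indeed, all coordinates then stay in that interval, so $s\le cn$.

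## 4 CONVERGENCE OF DEEP RESERVOIR IMPUTATION

### 4.1 THE IMPUTATION ALGORITHM

Starting from any completion $Y_0$, DL-DRCN overwrites the missing entries with the output of each layer in turn:
$$Y_{k+1}=F_k(Y_k),\qquad F_k(Y)=\bar Y+P(YH_k-\bar Y). \tag{2}$$
The map $F_k$ sends completions to completions and depends only on the observed entries of $\bar Y$.

Let $\theta\ge0$ be the least constant such that
$$\|P(CR_k)\|^2\le\theta\big(\|CR_k\|^2+\beta\|C\|^2\big)\quad\text{for all }k\text{ and }C. \tag{3}$$
Since $\|P(CR_k)\|\le\|CR_k\|\le s\|C\|$, the bracket is at least $(1+\beta/s^2)\|P(CR_k)\|^2$. Hence
$$\theta\le h:=\frac{s^2}{s^2+\beta}<1. \tag{4}$$

### 4.2 CONVERGENCE ANALYSIS

**Definition 4.1.** Layer $k$ is an **$\varepsilon$-realization** of $\bar Y$ if $\|\bar YH_k-\bar Y\|\le\varepsilon$.

This residual bound is what the original proof uses in place of the stated condition $N_k\ge N_\varepsilon^{\bar Y}$. The dimension condition alone does not make the error small, by Proposition 5.1(c).

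**Theorem 4.2** (Convergence of DL-DRCN). *Each $F_k$ has a unique fixed completion $Z_k$, and the following hold.*

*(i) If every layer is an $\varepsilon$-realization and $\delta=\varepsilon/(1-\theta)$, then*
$$\|Y_k-\bar Y\|\le\delta+\theta^k\big(\|Y_0-\bar Y\|-\delta\big).$$
*In particular, every accumulation point $Y^*$ of $(Y_k)$ satisfies $\|Y^*-\bar Y\|\le\delta$.*

*(ii) The sequence $(Y_k)$ converges if and only if $(Z_k)$ does, and the limits then coincide.*

*Proof.* Let $Y,Y'$ be completions, so that $X=Y-Y'$ satisfies $P(X)=X$. If $C$ solves (1), then $D:=F_k(Y)-F_k(Y')=P(CR_k)$. Use (3), then the inner product of (1) with $C$, then Cauchy–Schwarz:
$$\|D\|^2\le\theta\big(\|CR_k\|^2+\beta\|C\|^2\big)=\theta\langle X,CR_k\rangle=\theta\langle X,D\rangle\le\theta\|X\|\,\|D\|. \tag{5}$$
Thus $F_k$ is a $\theta$-contraction of the affine space of completions, and it has a unique fixed point by Banach's theorem. For any completion $Z$ and any $\eta$ with $\|F_k(Z)-Z\|\le(1-\theta)\eta$, the triangle inequality gives
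$$\|Y_{k+1}-Z\|-\eta\le\theta\big(\|Y_k-Z\|-\eta\big). \tag{6}$$

For (i), note that $\|F_k(\bar Y)-\bar Y\|\le\varepsilon$ by (2), and iterate (6) with $Z=\bar Y$ and $\eta=\delta$.

For (ii), suppose $Z_k\to Z$. Then $\|F_k(Z)-Z\|\le2\|Z_k-Z\|\to0$. So for each $\eta>0$, (6) holds for all large $k$, and $Y_k\to Z$. Conversely, $\|Y_k-Z_k\|\le\|Y_k-Y_{k+1}\|+\theta\|Y_k-Z_k\|$, so convergence of $(Y_k)$ forces $Y_k-Z_k\to0$. $\square$

The whole conclusion of the source theorem follows as soon as the layers settle down.

**Corollary 4.3.** *Suppose every layer is an $\varepsilon$-realization.*

*(a) If $(H_k)$ converges, then $Y_k\to Y^*$ with $\|Y^*-\bar Y\|\le\delta$. This covers any cascade with nonincreasing dimensions in which a new reservoir is drawn only when the dimension drops.*

*(b) If $\varepsilon=0$, then $Y_k\to\bar Y$, however the layers vary.*

*Proof.* In (a), the pointwise limit of the $F_k$ is a $\theta$-contraction. Its fixed point $Y^*$ satisfies $F_k(Y^*)\to Y^*$, so (6) gives $Y_k\to Y^*$ as before. The dimension can drop only finitely often, so in the cascade described $H_k$ is eventually constant. The bound on $Y^*$ and part (b) follow from Theorem 4.2(i). $\square$

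**Proposition 4.4** (Convergence rate and sharpness).

*(a) In Theorem 4.2(i), suppose $\theta>0$ and $\delta<\gamma<e_0:=\|Y_0-\bar Y\|$. Then $\|Y_k-\bar Y\|<\gamma$ whenever*
$$k>\frac{\ln(\gamma-\delta)-\ln(e_0-\delta)}{\ln\theta}.$$

*(b) Fix $\varepsilon>0$, a mask with a missing entry, and one reservoir used in every layer. There is a groundtruth for which this reservoir is an $\varepsilon$-realization and $\|Y^*-\bar Y\|=\delta$.*

*Proof.* Part (a) is a rearrangement of Theorem 4.2(i). For (b), we place the residual in a direction where (3) is an equality. Appendix A gives the computation. $\square$

**Norms and regularization.** Rows evolve independently under (2), so the theorem also applies to each row. If the residual is at most $\varepsilon$ only in spectral norm, each row still has residual at most $\varepsilon$. Each row then has asymptotic error at most $\delta$, which is the form of the bound in the source paper's Appendix C.

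Theorem 4.2 and Corollary 4.3 also hold for $\beta=0$, with the Moore–Penrose readout, provided $\theta<1$. That readout is linear in $X$ and satisfies (1), so the proofs are unchanged.

**Comparison with the original constant.** The source paper obtains the radius $\xi\varepsilon/(1-\xi h)$. Here $\xi<1$ is the factor by which masking shortens one particular vector, and it is then applied to other vectors. No such factor works for all vectors, since $P$ fixes those supported on the missing entries.

If we assume that $\xi$ is valid for the vectors that occur, we recover the same radius. Indeed, (5) with $P$ replaced by the identity and $\theta$ by $h$ gives $\|XH_k\|\le h\|X\|$ for every $X$. The recursion for (i) then runs with $(\xi h,\xi\varepsilon)$ in place of $(\theta,\varepsilon)$.

Without that assumption, the original argument gives $\varepsilon/(1-h)$. This is at least $\|\bar Y\|$, because $\|\bar Y\|\le h\|\bar Y\|+\varepsilon$, so it guarantees nothing beyond imputing zeros. The same inequality shows that Corollary 4.3(b) is informative only for $\beta=0$. Keeping the mask inside (3) is what permits a small radius, as the next section illustrates.

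## 5 EXAMPLES

Take $T=4$ and $\omega=2$. Let both the input and the groundtruth be the scalar series $(0,1,-1,2)$, with the last target value missing. For $|\tau|<1$, let $L(\tau)$ be the layer with
$$N=1,\quad \sigma=\tanh,\quad\alpha=1,\quad A=0,\quad B=\operatorname{artanh}\tau.$$
It satisfies the source paper's echo state condition $\|A\|_2<1$ and washout condition $N<T-\omega$, and its states are bounded by $1$.

**Proposition 5.1** (Failure of the literal statement). *Let $0<\varepsilon\le1$, $a=\sqrt\varepsilon/3$ and $\beta=a^6$.*

*(a) Each $L(\tau)$ with $\tau\in[a,2a]$ is an $\varepsilon$-realization of minimal dimension $N_\varepsilon^{\bar Y}=1$. Any cascade of these layers has $\delta\le7\varepsilon/2$.*

*(b) If the layers alternate between $L(a)$ and $L(2a)$, then $(Y_k)$ has no limit, whatever $Y_0$ is. The same holds almost surely for layers $L(\tau_k)$ with the $\tau_k$ independent and uniform on $[a,2a]$.*

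*(c) If every layer is $L(0)$, the dimension condition holds, but the limiting error is $2$.*

*Proof.* The missing entry of the fixed point of $L(\tau)$ is
$$z(\tau)=\frac{4\tau^2}{(1+\tau^2)(2\tau^2+\beta)}, \tag{7}$$
and $z(a)\ne z(2a)$. Appendix B verifies these facts and (a). In (b), both $a$ and $2a$ are accumulation points of the layer parameters, almost surely in the random case. Hence $(Z_k)$ has no limit, and Theorem 4.2(ii) applies. In (c), the imputed value tends to $z(0)=0$, while the true value is $2$. $\square$

The argument for (b) also applies when the $B_k$ are independent and uniform on $[-1,1]$, the distribution used for input weights in the source paper.

## 6 CONCLUSION

The normal equation shows directly that each DL-DRCN layer contracts the space of completions. One recursion then gives the error bound, the required depth, and the exact condition for convergence.

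**Limitations and future works.** We do not prove the unconditional existence of a limit asserted in the source paper, since Proposition 5.1 refutes it. With freshly drawn reservoirs, the general guarantee is that the imputations approach the ball of radius $\delta$ about the groundtruth. Like the original proof, ours takes the realization accuracy as given. Estimating $\varepsilon$ and $\theta$ for random reservoirs and long missing blocks is a separate problem.

## REFERENCES

Anonymous. *Layer-Varying Deep Reservoir Computing Architecture*. Manuscript.

A. Bernstein and E. Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768, 2018.

J. Gill. A note: An elementary variation of the Banach fixed point theorem. Online note, 2017.

M. Healy and M. Westmacott. Missing values in experiments analysed on automatic computers. *Applied Statistics*, 5:203–206, 1956.

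D. Levin, N. Dyn, and P. V. Viswanathan. Attractors of sequences of function systems and their relation to non-stationary subdivision. arXiv:1612.00630, 2016.

G. Wahba and Z. Luo. Smoothing spline ANOVA fits for very large, nearly regular data sets, with application to historical global climate data. Technical Report 952, Department of Statistics, University of Wisconsin, 1995.

F. Yates. The analysis of replicated experiments when the field results are incomplete. *Empire Journal of Experimental Agriculture*, 1:129–142, 1933.

## A SHARPNESS OF THE ERROR RADIUS

*Proof of Proposition 4.4(b).* Drop the index $k$. The row of ones in $R$ gives $\theta>0$, and by compactness some $C\ne0$ attains equality in (3). Scale it so that $V=P(CR)$ has norm $\varepsilon$. The difference of the two sides of (3) is a nonnegative quadratic form vanishing at $C$, so its gradient vanishes there:
$$VR^\top=\theta\,C(RR^\top+\beta I).$$
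Hence $VH=\theta CR$ and $P(VH)=\theta V$.

Set $\bar Y=V(I+R^\top R/\beta)$. Since $(I+R^\top R/\beta)H=R^\top R/\beta$, we have $\bar Y-\bar YH=V$, so the layer is an $\varepsilon$-realization. By (2),
$$F(\bar Y-cV)=\bar Y-(1+c\theta)V\qquad(c\in\mathbb R).$$
The fixed point, and therefore the limit, is $\bar Y-V/(1-\theta)$. Its distance from $\bar Y$ is $\delta$. $\square$

## B COMPUTATIONS FOR THE COUNTEREXAMPLE

**Lemma B.1.** *Let $C$ minimize the observed loss $\ell(C)=\|M\odot(CR_k-\bar Y)\|^2+\beta\|C\|^2$. Then $Z_k=\bar Y+P(CR_k-\bar Y)$.*

*Proof.* Call the right side $Z$. The full loss of a readout $C'$ for the target $Z$ is $\ell(C')+\|P(C'R_k-CR_k)\|^2$. Both terms are minimized at $C'=C$, so $ZH_k=CR_k$ and $F_k(Z)=Z$. $\square$

For the layer $L(\tau)$ of Section 5, after washout,
$$\bar Y=(1,-1,2),\qquad R=\begin{pmatrix}\tau&-\tau&2\tau/(1+\tau^2)\\1&1&1\end{pmatrix}.$$

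**Fixed points.** For $C=(w,b)$, the observed loss is $2(w\tau-1)^2+2b^2+\beta(w^2+b^2)$. It is minimized at $w=2\tau/(2\tau^2+\beta)$ and $b=0$, so Lemma B.1 gives (7). For $\tau>0$,
$$4/z(\tau)=2+\beta+2\tau^2+\beta/\tau^2.$$
This is strictly increasing where $\tau^4>\beta/2$, in particular on $[a,2a]$. Thus $z(a)\ne z(2a)$.

**Realization error.** The optimal readout for $\bar Y$ has loss no larger than that of $(1/\tau,0)$. For $\tau\in[a,2a]$, it follows that
$$\|\bar YH-\bar Y\|^2\le\Big(2-\frac{2}{1+\tau^2}\Big)^2+\frac{\beta}{\tau^2}\le4\tau^4+\frac{\beta}{\tau^2}\le65a^4<\varepsilon^2.$$
A bias alone has error greater than $1$, so $N_\varepsilon^{\bar Y}=1$. The trial readout fits the first snapshot exactly. These statements therefore also hold on the full window $1,\dots,T$ used in the source paper's Definition 4.1.

**Error radius.** For $C=(w,b)$,
$$\|P(CR)\|^2\le(2|w\tau|+|b|)^2\le5(w^2\tau^2+b^2)=\tfrac52\big(\|CR\|^2-\|P(CR)\|^2\big).$$
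Hence $\theta\le5/7$ and $\delta\le7\varepsilon/2$, whereas $\varepsilon/(1-h)\ge\|\bar Y\|=\sqrt6$. This completes the proof of Proposition 5.1. $\square$
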